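# LIMITS OF THE MARKOV-CHAIN METHOD FOR BOTTOM-k ESTIMATORS, AND A TWO-THRESHOLD REPLACEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For bottom-$k$ sketches with exponential ranks and a known total weight, Cohen and Kaplan approximate the subset conditioning (SC) estimator by averaging rank conditioning (RC) estimators along a Markov chain. We show that the worst-case relaxation time of this chain is $(1+o(1))\ln k/\ln\ln k$. We also determine, up to a factor $1+o(1)$, the largest fraction of the variance gap between RC and SC that can survive any given number of steps.

We then construct an estimator that averages only two RC estimators. For all weights and all $k\ge2$, its adjusted weights are unbiased, sum exactly to the total, and have negative covariances. On every subpopulation, its variance is at most that of RC and at most twice that of SC. No finite run of the chain has the latter property, with any constant in place of two. The new estimator takes expected $O(k\log k)$ real operations, the cost of one step of the chain.

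## REFERENCES CITED

1. Cohen and Kaplan, U.S. Patent 8,140,539, 2012; see also "Sketch-Based Estimation of Subpopulation-Weight", arXiv:0802.3448.
2. Murthy, "Ordered and Unordered Estimators in Sampling Without Replacement", Sankhyā 18, 1957.
3. Des Raj, "Some Estimators in Sampling with Varying Probabilities Without Replacement", JASA 51, 1956.
4. Kool, van Hoof and Welling, "Estimating Gradients for Discrete Random Variables by Sampling Without Replacement", ICLR 2020.
5. Duffield, Lund and Thorup, "Priority Sampling for Estimation of Arbitrary Subset Sums", JACM 54, 2007.
6. Cohen, Duffield, Kaplan, Lund and Thorup, "Stream Sampling for Variance-Optimal Estimation of Subset Sums", arXiv:0803.0473.
7. Liu, Wong and Kong, "Covariance Structure of the Gibbs Sampler with Applications to the Comparisons of Estimators and Augmentation Schemes", Biometrika 81, 1994.
8. Brascamp and Lieb, "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems", J. Funct. Anal. 22, 1976.
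9. Bickel, Klaassen, Ritov and Wellner, *Efficient and Adaptive Estimation for Semiparametric Models*, 1993.
10. Hall, "On the Skorokhod Embedding Theorem", technical report, Stanford, 1968.
11. Pinelis, "Optimal Two-Value Zero-Mean Disintegration of Zero-Mean Random Variables", Electron. J. Probab. 14, 2009.

## BACKGROUND

Cohen and Kaplan [1] derive the RC estimator, which extends the priority sampling estimator of [5]. For exponential ranks and a known total they derive the more accurate SC estimator. Since SC is a ratio of integrals, they propose a Markov chain to approximate it. They show that every finite run is unbiased and that the method converges to SC. They study the rate of convergence experimentally. We know of no published bound on that rate.

Murthy [2] introduced the same SC estimator in survey sampling, by averaging the ordered estimator of Des Raj [3] over the orders of the sample. Des Raj's estimator is inexpensive and reproduces the total, but it can lose a factor of order $k$. For one item among $k+1$ unit weights, its variance is $(k+2)/(3k)$, against $1/k$ for SC.

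Kool, van Hoof and Welling [4] use Murthy's estimator for gradient estimation and identify it as a conditional expectation of the RC estimator. They evaluate it exactly in time exponential in $k$, or approximately by quadrature. Variance-optimal sampling [6] also gives an exact total and nonpositive covariances, but it requires a different sketch.

We borrow four standard ideas:

- The operator description of a two-block Gibbs sampler is from [7].
- Our bound on the relaxation time combines the Cramér–Rao argument with the variance inequality of [8].
- Deforming time while preserving the order of observations is familiar from semiparametric statistics [9].
- Our estimator writes a centered distribution as a mixture of centered two-point distributions, using the classical device from Skorokhod embedding [10, 11].

## SUMMARY

Throughout, $I$ is a finite set of more than $k\ge2$ items with weights $w_i>0$. The ranks are exponential and the total weight $W$ is known. For $c\in\mathbb R^I$ and adjusted weights $a^X$, let $V_X(c)$ be the variance of $\sum_i c_ia_i^X$. A subpopulation corresponds to an indicator vector $c$.

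Let MC be the Markov-chain estimator of [1] with $m$ permutations (*permnum*) and $q$ thresholds per permutation (*inperm*). When $V_{RC}(c)>V_{SC}(c)$, define its *residual*

$$\rho(c)=\frac{V_{MC}(c)-V_{SC}(c)}{V_{RC}(c)-V_{SC}(c)}.$$

Put

$$L=\frac{\ln k}{\ln\ln k},\qquad \Phi(z)=\frac{2(z-1+e^{-z})}{z^2}.$$

All asymptotic statements are for $k\to\infty$.

**Theorem 1.**

(a) The supremum of the relaxation time of the chain, over weighted sets and their sketches, is $(1+o(1))L$.

(b) Uniformly in $m,q\ge1$, the supremum of $\rho(c)$ over weighted sets and vectors $c$ is $(1+o(1))\Phi(m/L)$. For each large $k$, a single subpopulation of a single weighted set gives the lower bound for all $m,q$. This subpopulation has $V_{SC}=o(V_{RC})$.

(c) For every $k\ge2$ and every weighted set, $\rho(c)\ge1/(mq)$ whenever it is defined.

Thus $o(\ln k/\ln\ln k)$ steps can leave almost all of the RC variance, however large *inperm* is. Part (c), applied to $c\equiv1$, shows that no finite run satisfies $V_{MC}(c)\le C\,V_{SC}(c)$ for all $c$, whatever the constant $C$.

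**Theorem 2.** There are nonnegative, unbiased adjusted weights $a^{PC}$ (*pair conditioning*), supported on the sketch, with the following properties.

(a) They are a convex combination of two vectors of RC weights, and they sum to $W$.

(b) Different items have negative covariance.

(c) For every $c\in\mathbb R^I$,

$$V_{SC}(c)\le V_{PC}(c)\le\min\{V_{RC}(c),\,2V_{SC}(c)\}.$$

(d) They can be generated exactly from the sketch and $W$ in expected time $O(k\log k)$. Here real arithmetic, comparisons, floor, exp, log and uniform random draws have unit cost.

## DETAILED DESCRIPTION

Each item $i$ receives an independent exponential rank with parameter $w_i$. Let $s$ be the set of the $k$ items of smallest rank, and let $\pi$ be their order. Let $T=r_{k+1}$ be the next rank, called the *threshold*, and put $\ell=W-w(s)>0$.

The RC weights are $a_i(T)$, where $a_i=0$ outside $s$ and

$$a_i(t)=w_i+\mu_i(t),\qquad \mu_i(t)=\frac{w_i}{e^{w_it}-1}\qquad(i\in s).$$

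We use two facts from [1].

- **(F1)** Given $(s,\pi)$, the $k+1$ rank spacings that add up to $T$ are independent exponentials. Their parameters are $R_0,\dots,R_k$, where $R_j$ is $W$ minus the weight of the first $j$ items.
- **(F2)** The RC weights are unbiased and pairwise uncorrelated.

Given $s$, the threshold has density

$$p(t)\propto e^{-\ell t}\prod_{i\in s}(1-e^{-w_it}),\qquad t>0.$$

Given $s$ and $T=t$, the ranks in $s$ are independent, with densities

$$\psi_i(r)=\frac{w_ie^{-w_ir}}{1-e^{-w_it}},\qquad 0\le r\le t.$$

The ratio of integrals that defines SC in [1] is $a_i^{SC}=E[a_i(T)\mid s]$.

Each $\mu_i$ is positive, decreasing and convex. The function $t\mu_i(t)$ is decreasing and at most $1$. Also,

$$-\mu_i'=\mu_i(\mu_i+w_i)=\frac{w_i^2}{4\sinh^2(w_it/2)}\le t^{-2}.$$

Both theorems rest on the observation that the error of RC on the total weight is the logarithmic derivative of $p$:

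$$Y(t):=\sum_ia_i(t)-W=\sum_{i\in s}\mu_i(t)-\ell=\frac{p'(t)}{p(t)}.\tag{1}$$

The function $H=-Y'$ is positive and decreasing. The density $p$ is $O(t^2)$ at zero and decays exponentially at infinity. Hence the RC variances are finite, and integration by parts gives

$$E[\varphi(T)Y(T)\mid s]=-E[\varphi'(T)\mid s]\tag{2}$$

for every linear combination $\varphi$ of $1$, $t$ and the $\mu_i$. In particular, $E[Y\mid s]=0$.

**The Markov chain.** The chain starts at the observed order $\pi_1=\pi$ and keeps $s$ fixed. One step draws a threshold given the current order, and then draws a new order given that threshold. For each of $\pi_1,\dots,\pi_m$, the estimator draws $q$ fresh thresholds given that order. It returns the average of the $mq$ resulting vectors of RC weights.

Let $\mathcal H$ be the Hilbert space of square-integrable functions $f(s,T)$ with $E[f\mid s]=0$, and put $Kf=E[f\mid s,\pi]$. The adjoint of $K$ is $K^*g=E[g\mid s,T]$. The chain is stationary, and its transition operator on functions centered given $s$ is $KK^*$.

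The operator $M=K^*K$ on $\mathcal H$ has finite rank, has spectrum in $[0,1]$, and has the same nonzero eigenvalues as $KK^*$. Both operators are direct sums over $s$. For a fixed $s$, the *relaxation time* is the reciprocal of the spectral gap. It equals

$$\sup_g\frac{\operatorname{var}[g\mid s]}{E[\operatorname{var}[g\mid s,T]\mid s]},\tag{3}$$

where $g$ ranges over nonconstant functions of the order.

For nonzero $f\in\mathcal H$, let $\nu_f(\lambda)$ be the squared norm of the projection of $f/\|f\|$ onto the $\lambda$-eigenspace of $M$. These numbers sum to one.

**Lemma 3.** Let $f=\sum_ic_i(a_i(T)-a_i^{SC})$ be nonzero. Then

$$\rho(c)=\sum_\lambda\nu_f(\lambda)\Psi(\lambda),\qquad\text{where}\quad \Psi(\lambda)=\frac{1-\lambda}{mq}+\frac1{m^2}\sum_{i,j=1}^m\lambda^{|i-j|+1}.$$

The function $\Psi$ is convex and nondecreasing on $[0,1]$. If $\gamma=(1+o(1))/L$, then $\Psi(1-\gamma)=(1+o(1))\Phi(m/L)$, uniformly in $m,q$.

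*Proof.* Given $s$, both RC and MC have mean SC. Therefore $V_{RC}-V_{SC}=\|f\|^2$. Put $g=Kf$. Conditioning on the sequence of orders gives

$$V_{MC}-V_{SC}=\frac{\|f\|^2-\|g\|^2}{mq}+\frac1{m^2}\sum_{i,j}\langle g,(KK^*)^{|i-j|}g\rangle.$$

Since $\langle g,(KK^*)^ng\rangle=\langle f,M^{n+1}f\rangle$, the formula for $\rho$ follows. The polynomial $\Psi$ has nonnegative coefficients, so it is convex and nondecreasing.

Write $1-\gamma=e^{-\gamma'}$, and note that $\Phi(z)=\int_0^1\!\int_0^1e^{-z|u-v|}\,du\,dv$. Divide the unit square into $m^2$ equal cells. On cell $(i,j)$, the numbers $m|u-v|$ and $|i-j|$ differ by at most one. Thus the second term of $\Psi(1-\gamma)$ is $(1+O(\gamma))\Phi(m\gamma')$. That term is at least $(1-\gamma)/m$, whereas the first term is at most $\gamma/m$.

Finally, $\Phi(z)$ decreases and $z\Phi(z)$ increases. Changing the argument of $\Phi$ by a factor $1+o(1)$ therefore changes its value by a factor $1+o(1)$. ∎

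**An upper bound for all weights.** The chain can be slow only if the order carries much information about the threshold. We bound this information by deforming time, which leaves the order unchanged. For fixed $s$ and $t$, define

$$\Lambda(r)=\sum_{i\in s}\psi_i(r),\qquad \Theta(t)=\Big(\int_0^t\frac{dr}{\Lambda(r)}\Big)^{-1}.$$

**Lemma 4.** The relaxation time is at most $\sup_{t>0}\Theta(t)/H(t)$.

*Proof.* Condition on $s$ throughout. For a function $g$ of the order, let $\bar g(t)$ and $\sigma^2(t)$ be its mean and variance given $T=t$. Fix $t$ and put

$$\xi(r)=\Theta(t)\int_0^r\frac{dr'}{\Lambda(r')}.$$

Then $\xi(0)=0$ and $\xi(t)=1$. For small $|\eta|$, the map $r\mapsto r+\eta\xi(r)$ is an increasing diffeomorphism from $[0,t]$ onto $[0,t+\eta]$. Consequently,

$$\bar g(t+\eta)=\int_{[0,t]^k}g(\text{order of }r)\prod_{i\in s}\frac{w_ie^{-w_i(r_i+\eta\xi(r_i))}\,(1+\eta\xi'(r_i))}{1-e^{-w_i(t+\eta)}}\,dr.$$

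Differentiating at $\eta=0$ gives

$$\bar g'(t)=E\Big[g\sum_iX_i\ \Big|\ T=t\Big],\qquad X_i=\xi'(r_i)-w_i\xi(r_i)-\mu_i(t).$$

We have $\psi_i(t)=\mu_i(t)$, together with the identities

$$\psi_i\cdot(\xi'-w_i\xi)=(\psi_i\xi)',\qquad \psi_i\cdot(\xi'-w_i\xi)^2=\psi_i\xi'^2-w_i(\psi_i\xi^2)'.$$

Integrating them shows that the independent variables $X_i$ have mean zero and variance $\int_0^t\psi_i\xi'^2-\mu_i(\mu_i+w_i)$. These variances sum to $\Theta(t)-H(t)$. By Cauchy–Schwarz,

$$\bar g'(t)^2\le(\Theta(t)-H(t))\,\sigma^2(t).$$

The Brascamp–Lieb inequality [8] applies to a smooth density $p$ on an interval with $H=-(\ln p)''>0$. It states that $\operatorname{var}\varphi(T)\le E[\varphi'(T)^2/H(T)]$ for bounded, continuously differentiable $\varphi$. Taking $\varphi=\bar g$ gives

$$\operatorname{var}g=E\sigma^2(T)+\operatorname{var}\bar g(T)\le E\Big[\sigma^2(T)\frac{\Theta(T)}{H(T)}\Big].$$

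The lemma follows from (3). ∎

**Lemma 5.** Uniformly over the weights and $t$, we have $\Theta(t)/H(t)\le(1+o(1))L$.

*Proof.* The ratio is unchanged when we multiply the weights by $t$ and replace $t$ by $1$, so assume $t=1$. Define

$$h(x)=\frac{x^2e^{-x}}{(1-e^{-x})^2},\qquad e_v(x)=\int_0^1e^{x(v-r)}\,dr\le\frac{e^{xv}}x.$$

Then $H=\sum_ih(w_i)$ and $\psi_i(1-v)=h(w_i)e_v(w_i)$. Since $\Lambda$ is decreasing,

$$\frac\Theta H\le\frac{\Lambda(1-v)}{vH}\qquad(0<v\le1).\tag{4}$$

Let $x_0=\min_{i\in s}w_i$ and $X=x_0+\ln k+3\ln\ln k$. For large $k$ and $v\le1/2$, an item heavier than $X$ has $\psi_i(1-v)\le2Xe^{-X(1-v)}$. Also, $H\ge h(x_0)\ge\max\{1,x_0\}^2e^{-x_0}$. All items heavier than $X$ therefore contribute at most

$$\frac{2Xe^{Xv}}{\max\{1,x_0\}^2\ln^3k}\tag{5}$$

to $\Lambda(1-v)/H$.

Suppose first that $x_0\le\sqrt{\ln k}$. Then $X\sim\ln k$, and we take $v=(\ln X)/X$. The function $e_v$ is convex, with $e_v(0)=1$ and $e_v(X)\le1$. Hence the items of weight at most $X$ contribute at most $1$ to $\Lambda(1-v)/H$. The quantity (5) is $o(1)$, so (4) gives $\Theta/H\le(1+o(1))X/\ln X$, as required.

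Suppose next that $x_0>\sqrt{\ln k}$. Then $X/x_0=O(\sqrt{\ln k})$, and we take $v=1/X$. The items of weight at most $X$ contribute at most $e/x_0$, and (5) is $o(1/x_0)$. Now (4) gives $\Theta/H=O(\sqrt{\ln k})=o(L)$. ∎

**A matching example.** The example has two weight classes. The SC estimate of the light class is accurate because few heavy items are missed. However, the positions of the last heavy items in the order reveal much about the threshold, so the chain moves slowly.

Set

$$x=\ln(k/L),\qquad b=\lceil x^3\rceil,\qquad \omega=b/x,\qquad N=k+1-b.$$

Then $x\sim\ln k$, $\omega\sim x^2$, and $Ne^{-x}\sim L\sim x/\ln x$. Take $N$ *heavy* items of weight $1$ and $k^2$ *light* items of weight $\omega/k^2$.

Let $f$ be the RC estimate of the light class minus its SC estimate. Define $f_h$ in the same way for the heavy class, so that $Y=f+f_h$. Put $Z=E[T\mid s]-T$.

**Lemma 6.** In this example, $\|f\|^2\sim x$ and $\|f_h\|^2=o(x)$. Moreover,

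$$\Big\|\frac f{\|f\|}-\frac Z{\|Z\|}\Big\|=o(1),\qquad \frac{\langle Z,(1-M)Z\rangle}{\|Z\|^2}\le\frac{1+o(1)}L.$$

*Proof.* We first locate the threshold. Let $G$ be the $b$th smallest light rank. The first $k+1$ spacings of the light ranks are independent exponentials with parameters in $[\omega(1-1/k),\omega]$. Hence $E(G-x)^2\sim1/x$. Also, $G$ stochastically dominates a gamma variable with shape $b$ and rate $\omega$. For $j,\theta\in\{0,1,2\}$, it follows that

$$E[G^{-j}e^{-\theta G}]\le\Big(1+\frac\theta\omega\Big)^{-b}(\omega+\theta)^j\,\frac{\Gamma(b-j)}{\Gamma(b)}\sim x^{-j}e^{-\theta x}.\tag{6}$$

Let $D$ count the heavy ranks above $G$. Given the light ranks, $D$ is binomial with parameters $N$ and $e^{-G}$. Exactly $k+1-D$ ranks are at most $G$. Therefore $T$ lies between $G$ and the $(b+D)$th light rank. The light spacings after $G$ are independent of $D$, so (6) gives

$$E(T-G)^2\le\frac{E[D(D+1)]}{\omega^2(1-1/k)^2}=O(L^2/x^4)=o(1/x).$$

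Consequently,

$$\|Z\|^2\le E(T-x)^2\le\frac{1+o(1)}x.\tag{7}$$

Next we bound $f$ and $f_h$. Given $s$, both are nonincreasing in $T$, so $\langle f,f_h\rangle\ge0$. The sketch has at most $b+D$ light items. By (2) and (6),

$$\|f\|^2\le\langle f,Y\rangle\le E[(b+D)G^{-2}]\le(1+o(1))x.$$

For a heavy item, $-\mu_i'(t)\le e^{-t}(1+1/t)^2$. In the same way,

$$\|f_h\|^2\le\langle f_h,Y\rangle\le N\,E[e^{-G}(1+1/G)^2]=O(L)=o(x).$$

Equation (2) also gives $\langle Y,Z\rangle=1$. Hence $\langle f,Z\rangle=1-\langle f_h,Z\rangle=1-o(1)$, while $\|f\|\|Z\|\le1+o(1)$. It follows that $\|f\|^2\sim x$, that $\|Z\|^2\sim1/x$, and that the two normalized vectors are $o(1)$ apart.

Finally, let $R(r)$ be the total weight of the items with rank above $r$. By (F1),

$$\langle Z,(1-M)Z\rangle=E\operatorname{var}[T\mid s,\pi]=E\sum_{j=0}^kR_j^{-2}=E\int_0^T\frac{dr}{R(r)}.$$

For $r<T$ we have $R(r)\ge\omega(1-1/k)+N_r$, where $N_r$ counts the heavy ranks above $r$. This count is binomial with parameters $N$ and $e^{-r}$, so $E[1/(1+N_r)]\le e^r/N$.

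Split the integral at $r_0=\ln(N/\omega)$, for which $x-r_0\sim\ln x$. Using (7),

$$E\int_0^T\frac{dr}{R(r)}\le\int_0^{r_0}\frac{e^r}N\,dr+\frac{E|T-r_0|}{\omega(1-1/k)}\le(1+o(1))\frac{\ln x}{x^2}.$$

Dividing by $\|Z\|^2\sim1/x$ completes the proof. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 give the upper bound in (a). Every eigenvalue of $M$ is therefore at most $1-(1-o(1))/L$, and Lemma 3 gives the upper bound in (b). Part (c) follows from $\Psi(\lambda)\ge\Psi(0)=1/(mq)$.

In the example, Lemma 6 shows that $M$ has an eigenvalue of at least $1-(1+o(1))/L$. This eigenvalue belongs to the chain for some $s$, which completes (a).

For (b), put $\nu=\min\{\nu_f,\nu_Z\}$. By Cauchy–Schwarz, $\sum_\lambda|\nu_f(\lambda)-\nu_Z(\lambda)|$ is at most twice the distance between the normalized vectors. Lemma 6 therefore shows that $\nu$ has total mass $1-o(1)$, and that

$$\sum_\lambda(1-\lambda)\nu(\lambda)\le\sum_\lambda(1-\lambda)\nu_Z(\lambda)\le\frac{1+o(1)}L.$$

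By Jensen's inequality and Lemma 3, the residual of the light class satisfies

$$\rho\ge\sum_\lambda\nu(\lambda)\Psi(\lambda)\ge(1-o(1))\,\Psi\Big(1-\frac{1+o(1)}L\Big)=(1-o(1))\,\Phi(m/L).$$

The RC estimates of the two classes are uncorrelated, and their SC estimates sum to $W$. Decomposing the RC covariance by conditioning on $s$ gives $0=\langle f,f_h\rangle-V_{SC}$. Thus $V_{SC}=o(x)$, while $V_{RC}\ge\|f\|^2\sim x$. ∎

**Pair conditioning.** Fix $s$. The error $Y$ decreases from $+\infty$ to $-\ell$. By (1), its unique zero $t^*$ is the mode of $p$. Put $p^*=p(t^*)$ and define two probability densities:

$$\alpha(t)=\frac{p'(t)}{p^*}\quad(0<t<t^*),\qquad \beta(t)=-\frac{p'(t)}{p^*}\quad(t>t^*).$$

If the observed threshold overestimates the total, that is, if $Y(T)>0$, draw a partner $T'$ from $\beta$. Otherwise draw it from $\alpha$. Equivalently, draw $U$ uniformly from $(0,1)$ and solve $p(T')=Up^*$ on the other side of the mode. Return

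$$a_i^{PC}=\frac{|Y(T')|\,a_i(T)+|Y(T)|\,a_i(T')}{|Y(T)|+|Y(T')|}.\tag{8}$$

The two errors have opposite signs, so they cancel in (8). Thus the weights sum to $W$, which is Theorem 2(a). The law of the partner is what makes them unbiased.

**Lemma 7.** We have $a^{PC}=E[a(T)\mid s,\{T,T'\}]$, where the pair is unordered.

*Proof.* For $u<t^*<v$, the pair $\{u,v\}$ has density

$$p(u)\beta(v)+p(v)\alpha(u)=\frac{p(u)p(v)}{p^*}\big(|Y(v)|+|Y(u)|\big).\tag{9}$$

The first term corresponds to $T=u$. Given the pair, this event has probability $|Y(v)|/(|Y(u)|+|Y(v)|)$, which is the coefficient of $a_i(u)$ in (8). ∎

So PC is a conditional expectation of RC, and SC is a conditional expectation of PC. This proves unbiasedness and the inequalities $V_{SC}\le V_{PC}\le V_{RC}$.

**Lemma 8.** Different items have negative PC covariance, and $V_{PC}(c)\le2V_{SC}(c)$ for every $c$.

*Proof.* Let $\hat a=E[a(T)\mid\mathcal G]$ be either SC or PC. By (F2), for $i\ne j$,

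$$\operatorname{cov}[\hat a_i,\hat a_j]=-E\operatorname{cov}[a_i(T),a_j(T)\mid\mathcal G].$$

When $i,j\in s$, both functions are strictly decreasing and $T$ is conditionally nonconstant, so the conditional covariance is positive. Otherwise it is zero. The event $i,j\in s$ has positive probability, which proves the first assertion.

Since $\sum_i\hat a_i=W$, the rows of the covariance matrix sum to zero. Hence

$$\operatorname{var}\sum_ic_i\hat a_i=\sum_{i<j}(c_i-c_j)^2\,E\operatorname{cov}[a_i(T),a_j(T)\mid\mathcal G].\tag{10}$$

We compare the contributions of a fixed $s$ to the right side of (10). For $u<v$ and $i\in s$, put $\Delta_i=\mu_i(u)-\mu_i(v)$. Let $\Delta=\sum_i\Delta_i=Y(u)-Y(v)$, and define

$$d(u,v)=\frac1\Delta\sum_{\substack{i<j\\ i,j\in s}}(c_i-c_j)^2\Delta_i\Delta_j=\min_{\gamma\in\mathbb R}\sum_{i\in s}(c_i-\gamma)^2\Delta_i.\tag{11}$$

For SC, the conditional covariance is $\iint_{u<v}p(u)p(v)\Delta_i\Delta_j\,du\,dv$. By (1), the contribution of $s$ is

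$$C_{SC}=\int_0^\infty\!\!\int_u^\infty\big[p'(u)p(v)-p(u)p'(v)\big]\,d(u,v)\,dv\,du,$$

and the integrand is nonnegative.

For PC, the covariance given the pair $\{u,v\}$ is $|Y(u)Y(v)|\Delta_i\Delta_j/\Delta^2$. By (9), the contribution of $s$ is

$$C_{PC}=\int_0^{t^*}\!\!\int_{t^*}^\infty p'(u)\beta(v)\,d(u,v)\,dv\,du.$$

It suffices to show that, for each $u<t^*$, the inner integral of $C_{SC}$ is at least half that of $C_{PC}$.

Fix such a $u$. Each $\Delta_i$ is increasing and concave in $v$. The minimum in (11) is therefore nondecreasing and concave in $v$, and it tends to zero as $v\downarrow u$. Write $d(u,v)=\int_u^v\delta(t)\,dt$, where $\delta$ is nonnegative and nonincreasing.

Put $y=Y(u)>0$ and $\bar F(t)=\int_t^\infty p$. Let $B(t)=1$ for $t\le t^*$, and let $B(t)=p(t)/p^*$ for $t>t^*$. Exchanging the order of integration shows that the two inner integrals are, respectively,

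$$p'(u)\int_u^\infty\delta\cdot(\bar F+p/y)\qquad\text{and}\qquad p'(u)\int_u^\infty\delta\cdot B.$$

The function $\delta$ is a nonnegative mixture of indicators of intervals $(u,z)$. It is therefore enough to prove

$$\int_u^z\Big(\bar F+\frac py-\frac B2\Big)\ge0\qquad\text{for all }z>u.\tag{12}$$

We need two properties of $p$. First, for $0<r<t^*$,

$$\ln p^*-\ln p(t^*\pm r)=\int_0^r(r-r')H(t^*\pm r')\,dr'.$$

As $H$ is decreasing, $p(t^*+r)\ge p(t^*-r)$. Hence $\bar F(t^*)\ge1/2$. Second, $p'\ge yp$ on $(0,u)$, so

$$1-\bar F(u)\le p(u)/y\le p^*/y.\tag{13}$$

For every $t$, we now have

$$\bar F(t)-B(t)/2\ge\big(\bar F(t)-1/2\big)\,p(t)/p^*.$$

For $t>t^*$, this follows from $p\le p^*$. For $t\le t^*$, it follows from $p\le p^*$ and $\bar F(t)\ge1/2$. The integral in (12) is consequently at least

$$\int_u^z\Big(\bar F-\frac12+\frac{p^*}y\Big)\frac p{p^*}=\frac{\bar F(u)-\bar F(z)}{p^*}\Big(\frac{\bar F(u)+\bar F(z)-1}2+\frac{p^*}y\Big).$$

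By (13), the right side is nonnegative. Thus $C_{PC}\le2C_{SC}$, and averaging over $s$ completes the proof. ∎

This establishes parts (b) and (c) of Theorem 2.

**Drawing the partner.** The description of $T'$ above involves two roots. Rejection sampling produces the same law without computing either root. It uses $p$ only up to a constant factor, so each evaluation of $p$ or $p'$ costs $O(k)$.

**Lemma 9.** Each of $\alpha$ and $\beta$ can be sampled exactly with expected $O(\log k)$ such evaluations.

*Proof.* Let $w=\min_{i\in s}w_i$ and $t_1=1/(w+\ell)$. We change variables as follows:

- For $\alpha$, put $Q(\tau)=p(t_1e^{\tau/k})$ on $\mathbb R$. Then $(\ln Q)'=tY(t)/k$.
- For $\beta$, put $Q(\tau)=p(-\tau/\ell)$ on $\tau<0$. Then $(\ln Q)'=-Y(t)/\ell$.

In both cases $(\ln Q)'$ is decreasing and at most $1$, and $Q(-\infty)=0$. The required density of $\tau$ is $(Q')_+/p^*$.

For an integer $j$ in the domain and $\tau\in[j,j+1)$, we have $Q(\tau)\le e^2Q(j-1)$ and

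$$(\ln Q)'(\tau)\le\ln\frac{Q(j)}{Q(j-1)}\le\frac{Q(j)-Q(j-1)}{Q(j-1)}.$$

Therefore

$$Q'(\tau)_+\le e^2\big(Q(j)-Q(j-1)\big)_+.\tag{14}$$

Let $j^*$ maximize $Q$ over the integers in its domain. The bound on $(\ln Q)'$ gives $p^*/e\le Q(j^*)\le p^*$. One trial consists of three steps:

1. Draw $U$ uniformly from $(0,1)$, and find the least integer $j\le j^*$ with $Q(j)\ge UQ(j^*)$.
2. Draw $\tau$ uniformly from $[j,j+1)$.
3. Accept with probability equal to the ratio of the left side of (14) to its right side.

The proposal density is proportional to the right side of (14), so an accepted point has the required law. A trial succeeds with probability $p^*/(e^2Q(j^*))\ge e^{-2}$.

It remains to bound the searches. Let $t_0=w^{-1}\ln(1+w/\ell)\ge t_1$. The largest of the $\mu_i$ belongs to the lightest item, and it equals $\ell$ at $t_0$. Since $t\mu_i(t)$ is decreasing and at most $1$,

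$$t_0\le t^*\le\min\{kt_0,\ k/\ell\}.$$

In both cases, $j^*$ lies in a known interval of length $O(k\log k)$. Binary search finds it with $O(\log k)$ evaluations.

For $i<j^*$, the index in step 1 satisfies $\Pr\{j\le i\}=Q(i)/Q(j^*)$. For $\beta$, we have $Y(t)\le-\ell/2$ when $t\ge2k/\ell$. The tail of $j$ below $-2k$ thus decays geometrically, and $E|j|=O(k)$.

For $\alpha$ and $t\le t^*$, the product formula for $p$ gives

$$\frac{p(t)}{p^*}\le e^{\ell t^*}\frac{wt}{1-e^{-wt_0}}\le e^k\frac t{t_1},\qquad \frac{p(t)}{p^*}\ge1-ke^{-wt}\ge1-ke^{k-t/t_1}.$$

Here $j^*\ge0$, so these bounds imply $\Pr\{|j|>i\}=O(ke^{k-i/k})$ for $i\ge0$. Hence $E|j|=O(k^2)$.

Doubling followed by binary search finds $j$ with $O(\log(2+|j|))$ evaluations. By Jensen's inequality, this is $O(\log k)$ in expectation. The trials are independent, and their expected number is at most $e^2$. ∎

Evaluating (8) takes $O(k)$ further operations. This proves part (d) and completes the proof of Theorem 2.

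We do not know whether the constant $2$ is the best possible for two thresholds. More thresholds reduce it. Averaging $m$ conditionally independent copies of PC, each started from a fresh draw from $p$, gives variance

$$V_{SC}+\frac{V_{PC}-V_{SC}}m\le\Big(1+\frac1m\Big)V_{SC}.$$

## CLAIMS

For bottom-$k$ sketches with exponential ranks, a known total weight and $2\le k<|I|$, we have proved the following.

1. The Markov chain of [1] has worst-case relaxation time $(1+o(1))\ln k/\ln\ln k$.
2. With $m$ permutations and any number of thresholds per permutation, its worst-case residual is $(1+o(1))\,\Phi(m\ln\ln k/\ln k)$.
3. The two-threshold weights (8) are unbiased, reproduce the total, and have negative covariances. On every linear statistic, their variance is at most that of RC and at most twice that of SC.
4. The weights of claim 3 can be generated exactly in expected $O(k\log k)$ unit-cost real operations.
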